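# A Short Proof of Dual Conditions for Error Bounds of Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Théra and Yao showed that, in an Asplund space, a local error bound for a lower semicontinuous inequality forces every Mordukhovich normal to the solution set to come from a subgradient or a singular subgradient. We prove this theorem by smoothing the function $t\mapsto\max\{t,0\}$ and applying Ekeland's principle once. The proof uses no subdifferential calculus and is valid in every Banach space. The other results of their paper are then derived by short arguments. For convex-composite inequalities, we show that their characterization needs a singular term when the convex function is extended-valued, and we prove the corrected statement.

**Keywords.** Error bound · Normal cone · Mordukhovich subdifferential · Ekeland's principle · Smoothing

## 1 Introduction

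This paper concerns the dual consequences of a local error bound for an inequality $f(x)\le0$. Such a bound controls the distance to the solution set $\mathbf S_f$ by the residual $\max\{f(x),0\}$. Since Hoffman's theorem on linear systems [7], two kinds of dual criteria have been developed. Those of the first kind, as in Ioffe [8], involve subgradients at infeasible points. Those of the second kind compare normals to $\mathbf S_f$ with subgradients at feasible points. For convex inequalities, they were studied by Lewis and Pang [10] and by Zheng and Ng [14]. For nonconvex problems in finite dimensions, they belong to the calculus under calmness conditions; see Ioffe and Outrata [9] and Benko and Mehlitz [1].

The closest work is that of Wei, Théra and Yao [12]. Their principal result, [12, Theorem 3.1], deals with a proper lower semicontinuous function $f$ on an Asplund space. It states that if $f$ is continuous at $\bar x\in\mathbf S_f$ and a local error bound holds there, then
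$$N(\mathbf S_f,\bar x)\subseteq[0,+\infty)\partial f(\bar x)+\partial^\infty f(\bar x).\tag{1.1}$$
Their proof first rewrites the error bound in terms of the distance to the epigraph. It then uses four facts about Asplund spaces:

- the representation of limiting normals by Fréchet normals;
- Fabian's fuzzy sum rule;
- the approximation of subgradients of a distance function by Fréchet normals;
- weak$^*$ sequential compactness of the dual ball.

Their later extension to multifunctions [13, Theorem 3.1] follows the same scheme.

Our proof of (1.1) needs none of these facts. The one obstacle to reading off a multiplier from the error bound is the corner of $\max\{t,0\}$, and this corner can be rounded off explicitly. The multiplier is then the derivative of the rounded function at an Ekeland point. The given normal is never perturbed, so only a sequence of real numbers has to be made convergent. The complete argument consists of Lemma 3.1 and the short proof of Theorem 3.1, and it works in any Banach space. (The example used in [13, Theorem 3.1] to link such inclusions to the Asplund property is a multifunction with values in $\mathbb X\times\mathbb X$, not a scalar inequality.)

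The ingredients are classical. Deriving multiplier rules from the variational principle goes back to Ekeland [5] and Clarke [3]. The smoothing function is the one used by Chen and Mangasarian [2]. The first estimate in Lemma 3.1 is the familiar link between $\varepsilon$-normals and the distance function [11, Section 1.3.3], which we reprove. Our contribution is to combine them so that fuzzy calculus is no longer needed for (1.1).

Section 2 fixes notation and states the tools. Section 3 contains the proofs, with Theorems 3.1–3.5 and Corollary 3.1 numbered as their counterparts in [12]. Section 4 sums up.

## 2 Preliminaries

Let $\mathbb X$ and $\mathbb Y$ be real Banach spaces. We write $\mathbb B(x,r)$ for an open ball, $\mathbb B_{\mathbb X^*}$ for the closed dual unit ball, and $\mathbf d(x,A)$ for the distance from $x$ to $A$. The product $\mathbb X\times\mathbb R$ carries the norm $\|x\|+|t|$, and $t_+:=\max\{t,0\}$.

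We use the definitions of [12]. For a closed set $A$, a point $a\in A$ and $\varepsilon\ge0$, the set of *$\varepsilon$-normals* is
$$\hat N_\varepsilon(A,a):=\Big\{x^*:\ \limsup_{A\ni x\to a}\frac{\langle x^*,x-a\rangle}{\|x-a\|}\le\varepsilon\Big\}.$$
The convex cone $\hat N(A,a):=\hat N_0(A,a)$ is the *Fréchet normal cone*. The *Mordukhovich normal cone* $N(A,a)$ consists of the weak$^*$ limits of sequences $x_n^*\in\hat N_{\varepsilon_n}(A,a_n)$ with $A\ni a_n\to a$ and $\varepsilon_n\to0$. For convex $A$, both cones equal the normal cone of convex analysis.

Let $f:\mathbb X\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, and put $\mathbf S_f:=\{x:f(x)\le0\}$. At a point $x$ where $f$ is finite, set
$$\partial f(x):=\{x^*:(x^*,-1)\in N(\operatorname{epi}f,(x,f(x)))\},$$
$$\partial^\infty f(x):=\{x^*:(x^*,0)\in N(\operatorname{epi}f,(x,f(x)))\}.$$
Replacing $N$ by $\hat N$ defines $\hat\partial f(x)$ and $\hat\partial^\infty f(x)$. Since normal cones are cones,
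$$(x^*,-\lambda)\in N(\operatorname{epi}f,(x,f(x)))\iff\begin{cases}x^*\in\lambda\,\partial f(x)&\text{when }\lambda>0,\\ x^*\in\partial^\infty f(x)&\text{when }\lambda=0,\end{cases}\tag{2.1}$$
and likewise for the Fréchet objects. If $f$ is Lipschitz near $x$, then $\hat\partial^\infty f(x)=\{0\}$.

The sets $[0,\tau]D$ and $[0,+\infty)D$ are understood to contain $0$ even when $D=\emptyset$. This convention is implicit in [12]. Without it, (1.1) fails for $f(x)=x^{1/3}$ at $0$.

The proof of (1.1) uses only the first of the lemmas below.

**Lemma 2.1** (Ekeland [5]). *Let $(M,d)$ be a complete metric space, $\varphi:M\to[0,+\infty)$ a continuous function, $p_0\in M$ and $\eta>0$. Then there is $p\in M$ such that*
$$\varphi(p)+\eta\,d(p,p_0)\le\varphi(p_0)\qquad\text{and}\qquad\varphi(p)\le\varphi(q)+\eta\,d(q,p)\quad\forall q\in M.$$

The next fact is [11, Theorem 2.34] for an indicator function, and it rests on Fabian's fuzzy sum rule [6]. We need it only for Theorem 3.2, which is false outside Asplund spaces (Remark 3.1).

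**Lemma 2.2.** *Let $A$ be a closed subset of an Asplund space, $a\in A$, $x^*\in\hat N_\varepsilon(A,a)$ and $\gamma>0$. Then there are $b\in A$ and $b^*\in\hat N(A,b)$ with $\|b-a\|\le\gamma$ and $\|b^*-x^*\|\le\varepsilon+\gamma$.*

We also record two elementary observations. The first is essentially [12, Lemma 2.5].

**Lemma 2.3.**

(i) *If $(x^*,-\lambda)\in\hat N(\operatorname{epi}f,(x,r))$, then $\lambda\ge0$ and $(x^*,-\lambda)\in\hat N(\operatorname{epi}f,(x,f(x)))$.*

(ii) *If $f(x)<0$, then $\hat N(\mathbf S_f,x)\subseteq\hat\partial^\infty f(x)$.*

**Proof.** (i) Testing with the points $(x,t)$, $t\downarrow r$, gives $\lambda\ge0$. Translation by $(0,r-f(x))$ maps $\operatorname{epi}f$ into itself and $(x,f(x))$ to $(x,r)$, which gives the second claim.

(ii) Near $(x,f(x))$, the epigraph is contained in $\mathbf S_f\times\mathbb R$. $\square$

The last two lemmas serve only for composite inequalities.

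**Lemma 2.4** (Lyusternik–Graves; see [11, Theorem 1.57]). *Let $\psi:\mathbb X\to\mathbb Y$ be continuously differentiable, let $T:=\nabla\psi(x)$ be surjective, and let $k>\sup_{\|y\|\le1}\mathbf d(0,T^{-1}(y))$. Then*
$$\mathbf d(v,\psi^{-1}(y))\le k\|\psi(v)-y\|\quad\text{for all }(v,y)\text{ near }(x,\psi(x)).$$

**Lemma 2.5** (cf. [11, Corollary 1.15]). *In the setting of Lemma 2.4, let $C$ be a closed convex set containing $\psi(x)$. Then $\hat N(\psi^{-1}(C),x)=T^*N(C,\psi(x))$.*

**Proof.** The inclusion $\supseteq$ follows from $T(v-x)=\psi(v)-\psi(x)+o(\|v-x\|)$.

Conversely, let $x^*\in\hat N(\psi^{-1}(C),x)$, and let $h$ satisfy $Th\in C-\psi(x)$. For small $t>0$, Lemma 2.4 gives points $x_t=x+th+o(t)$ with $\psi(x_t)=\psi(x)+tTh\in C$. Hence $\langle x^*,h\rangle\le0$. In particular $x^*$ vanishes on $\ker T$, so $x^*=T^*y^*$ for some $y^*\in\mathbb Y^*$. As $T$ is onto, the same inequality says that $y^*\in N(C,\psi(x))$. $\square$

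## 3 Main Results

In this section $\mathbb X$ is an arbitrary Banach space unless more is required, and $f:\mathbb X\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. The inequality
$$f(x)\le0\tag{3.1}$$
has a *local error bound* at $\bar x\in\mathbf S_f$ if, for some $\tau,\delta>0$,
$$\mathbf d(x,\mathbf S_f)\le\tau f(x)_+\qquad\forall x\in\mathbb B(\bar x,\delta).\tag{3.2}$$
The infimum of such $\tau$ is denoted by $\tau(f,\bar x)$, with $\inf\emptyset=+\infty$.

We begin by lifting an approximate normal from the solution set to the epigraph.

**Lemma 3.1.** *Assume (3.2). Let $x\in\mathbf S_f\cap\mathbb B(\bar x,\delta)$, $0\le\varepsilon<\eta$ and $x^*\in\hat N_\varepsilon(\mathbf S_f,x)$. Put $L:=\tau(\|x^*\|+\eta)$. Then there are $(u,r)\in\operatorname{epi}f$ and $\lambda\in[0,L]$ such that*
$$\|u-x\|+|r|<\eta\qquad\text{and}\qquad(x^*,-\lambda)\in\hat N_{2\eta}(\operatorname{epi}f,(u,r)).$$

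**Proof.** Choose $0<\rho<\min\{\eta,\delta-\|x-\bar x\|\}$ such that $\langle x^*,s-x\rangle\le\eta\|s-x\|$ for all $s\in\mathbf S_f\cap\mathbb B(x,3\rho)$. For such $s$ and for $\|v-x\|\le\rho$,
$$\langle x^*,v-x\rangle\le\|x^*\|\|v-s\|+\eta\|s-x\|\le(\|x^*\|+\eta)\|v-s\|+\eta\|v-x\|.$$
Points outside $\mathbb B(x,3\rho)$ are farther from $v$ than $x$ is, so the infimum of $\|v-s\|$ over these $s$ equals $\mathbf d(v,\mathbf S_f)$. Thus (3.2) gives
$$\langle x^*,v-x\rangle\le Lf(v)_++\eta\|v-x\|\qquad\text{whenever }\|v-x\|\le\rho.\tag{3.3}$$

Now put $c:=\eta\rho$ and $\theta(t):=c\ln(1+e^{Lt/c})$. Then
$$\theta(t)\ge Lt_+,\qquad0\le\theta'(t)\le L,\qquad\theta(0)<\eta\rho.$$
On the closed set $M:=\{(v,t)\in\operatorname{epi}f:\|v-x\|\le\rho\}$, consider the continuous function
$$\varphi(v,t):=\theta(t)-\langle x^*,v-x\rangle+\eta\|v-x\|.$$
It is nonnegative by (3.3). Moreover $(x,0)\in M$ and $\varphi(x,0)<\eta\rho$. Lemma 2.1 therefore yields $(u,r)\in M$ with $\|u-x\|+|r|<\rho$ such that $\varphi(u,r)\le\varphi(v,t)+\eta(\|v-u\|+|t-r|)$ on $M$. By the triangle inequality,
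$$\langle x^*,v-u\rangle-\big(\theta(t)-\theta(r)\big)\le2\eta\big(\|v-u\|+|t-r|\big)\qquad\forall(v,t)\in M.$$
Since $\|u-x\|<\rho$, the set $M$ contains all points of $\operatorname{epi}f$ near $(u,r)$. Since $\theta(t)-\theta(r)=\theta'(r)(t-r)+o(|t-r|)$, the conclusion holds with $\lambda:=\theta'(r)$. $\square$

Passing to the limit gives the main theorem.

**Theorem 3.1.** *Let (3.1) have a local error bound at $\bar x\in\mathbf S_f$. Assume that $f$ is continuous at $\bar x$ or that $f(\bar x)=0$. Then*
$$N(\mathbf S_f,\bar x)\subseteq\big((0,+\infty)\partial f(\bar x)\big)\cup\partial^\infty f(\bar x).$$
*In particular, (1.1) holds.*

**Proof.** If $f(\bar x)<0$, continuity makes $\bar x$ an interior point of $\mathbf S_f$, so $N(\mathbf S_f,\bar x)=\{0\}\subseteq\partial^\infty f(\bar x)$.

Let $f(\bar x)=0$ and $x^*\in N(\mathbf S_f,\bar x)$. Take $\mathbf S_f\ni x_n\to\bar x$, $\varepsilon_n\to0$ and $x_n^*\in\hat N_{\varepsilon_n}(\mathbf S_f,x_n)$ with $x_n^*\xrightarrow{w^*}x^*$. For large $n$, Lemma 3.1 with $\eta_n:=\varepsilon_n+1/n$ gives
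$$(x_n^*,-\lambda_n)\in\hat N_{2\eta_n}(\operatorname{epi}f,(u_n,r_n)),\qquad(u_n,r_n)\to(\bar x,0),\qquad0\le\lambda_n\le\tau(\|x_n^*\|+\eta_n).$$
A weak$^*$ convergent sequence is bounded, so a subsequence of $(\lambda_n)$ converges to some $\lambda$. By the definition of $N$,
$$(x^*,-\lambda)\in N(\operatorname{epi}f,(\bar x,f(\bar x))),\qquad0\le\lambda\le\tau\limsup_n\|x_n^*\|.\tag{3.4}$$
Now apply (2.1). $\square$

The same lemma gives the fuzzy condition in terms of Fréchet subdifferentials.

**Theorem 3.2.** *Let $\mathbb X$ be an Asplund space and assume (3.2). Let $x\in\mathbf S_f\cap\mathbb B(\bar x,\delta)$, $x^*\in\hat N(\mathbf S_f,x)\cap\mathbb B_{\mathbb X^*}$ and $\varepsilon>0$. Then there is $w\in\mathbb B(x,\varepsilon)$ with $|f(w)-f(x)|<\varepsilon$ such that*
$$x^*\in[0,(1+\varepsilon)\tau]\hat\partial f(w)+\hat\partial^\infty f(w)+\varepsilon\mathbb B_{\mathbb X^*}.\tag{3.5}$$

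**Proof.** If $f(x)<0$, take $w=x$ and use Lemma 2.3(ii).

Let $f(x)=0$. Choose $\eta>0$ so small that $3\eta\le\varepsilon$, $(\tau+3)\eta\le\varepsilon\tau$, and $f>-\varepsilon$ on $\mathbb B(x,2\eta)$. Apply Lemma 3.1 to the $0$-normal $x^*$, and then Lemma 2.2 with $\gamma=\eta$ in the Asplund space $\mathbb X\times\mathbb R$. We obtain $(w,s)\in\operatorname{epi}f$ and $(w^*,-\mu)\in\hat N(\operatorname{epi}f,(w,s))$ with
$$\|w-x\|+|s|<2\eta,\qquad\|w^*-x^*\|\le3\eta,\qquad\mu\le\tau(1+\eta)+3\eta\le(1+\varepsilon)\tau.$$
Then $-\varepsilon<f(w)\le s<\varepsilon$, and (3.5) follows from Lemma 2.3(i) and (2.1). $\square$

In finite dimensions, the multiplier in Theorem 3.1 is controlled by the error bound constant.

**Theorem 3.3.** *Under the hypotheses of Theorem 3.1, let $\mathbb X$ be finite-dimensional and let $\tau$ be as in (3.2). Then*
$$N(\mathbf S_f,\bar x)\cap\mathbb B_{\mathbb X^*}\subseteq[0,\tau]\partial f(\bar x)+\partial^\infty f(\bar x).$$

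**Proof.** In the proof of Theorem 3.1 we now have $\|x_n^*\|\to\|x^*\|\le1$, so $\lambda\le\tau$ in (3.4). $\square$

**Remark 3.1.** (a) It is asked in [12], after Theorem 3.2, whether one may take $\varepsilon=0$ (and thus $w=x$) in the fuzzy inclusion. The answer is no. For $f(x)=\min\{x,2x\}$ on $\mathbb R$, we have $\mathbf d(x,\mathbf S_f)=f(x)_+$ and $\hat N(\mathbf S_f,0)=[0,+\infty)$. However, $\hat\partial f(0)=\emptyset$ and $\hat\partial^\infty f(0)=\{0\}$.

(b) Theorem 3.2 fails in every non-Asplund space, so some tool like Lemma 2.2 is unavoidable in its proof. Write such a space, up to isomorphism, as $Z\times\mathbb R$. Then $Z$ is not Asplund, so it has a nowhere Fréchet differentiable equivalent norm $p$ [4, Theorem I.5.3]. Put
$$f(z,t):=t-|t|p(z),\qquad\bar x:=(\bar z,0)\ \text{ with }p(\bar z)=1/2.$$
Near $\bar x$, the solution set is $\{t\le0\}$ and $f(z,t)_+\ge t_+/4$. So a local error bound holds and $\hat N(\mathbf S_f,\bar x)\ne\{0\}$.

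A continuous concave function has Fréchet subgradients only at its points of Fréchet differentiability. Apply this in the variable $z$ when $t\ne0$, and in the variable $t$ when $t=0$. It follows that $\hat\partial f$ is empty near $\bar x$. Also $\hat\partial^\infty f=\{0\}$, since $f$ is locally Lipschitz. Hence (3.5) fails for small $\varepsilon$.

We turn to convex-composite inequalities. *From now on $f=g\circ\psi$, where $g:\mathbb Y\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, and $\psi:\mathbb X\to\mathbb Y$ is continuously differentiable. We fix $\bar x\in\mathbf S_f$ with $\nabla\psi(\bar x)$ surjective and put $\bar y:=\psi(\bar x)$.*

Consider the condition
$$\hat N(\mathbf S_f,x)\cap\mathbb B_{\mathbb X^*}\subseteq[0,\tau]\hat\partial f(x)+\hat\partial^\infty f(x).\tag{3.6}$$
Fréchet normal cones are convex cones, so by (2.1) this condition is equivalent to
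$$\forall x^*\in\hat N(\mathbf S_f,x)\quad\exists\lambda\in[0,\tau\|x^*\|]:\quad(x^*,-\lambda)\in\hat N(\operatorname{epi}f,(x,f(x))).\tag{3.7}$$
Let $\tau^*(f,\bar x)$ be the infimum of those $\tau>0$ for which (3.6) holds at all $x\in\mathbf S_f$ near $\bar x$. Define $\tau^*(g,\bar y)$ in the same way. A change of norm removes $\psi$ from the problem.

**Lemma 3.2.** *Give $\mathbb Y$ the equivalent norm $\|y\|:=\inf\{\|h\|:\nabla\psi(\bar x)h=y\}$. Then $\tau(f,\bar x)=\tau(g,\bar y)$ and $\tau^*(f,\bar x)=\tau^*(g,\bar y)$.*

**Proof.** For this norm, $\nabla\psi(\bar x)^*$ is an isometric embedding. Fix $k>1$. By continuity of $\nabla\psi$, the map $\psi$ is $k$-Lipschitz near $\bar x$, and for $x$ near $\bar x$,
$$k^{-1}\|y^*\|\le\|\nabla\psi(x)^*y^*\|\le k\|y^*\|\qquad\forall y^*\in\mathbb Y^*.\tag{3.8}$$
In particular, $\nabla\psi(x)$ is onto. Lemma 2.4 applies at $\bar x$ with constant $k$, so $\psi$ maps neighborhoods of $\bar x$ onto neighborhoods of $\bar y$.

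For $x$ near $\bar x$, the distances $\mathbf d(x,\mathbf S_f)$ and $\mathbf d(\psi(x),\mathbf S_g)$ depend only on the parts of these sets near $\bar x$ and $\bar y$. The Lipschitz property and Lemma 2.4 thus give
$$k^{-1}\mathbf d(\psi(x),\mathbf S_g)\le\mathbf d(x,\mathbf S_f)\le k\,\mathbf d(\psi(x),\mathbf S_g).$$
So an error bound with constant $\tau$ for either function gives one with constant $k\tau$ for the other.

Next, let $x\in\mathbf S_f$ be near $\bar x$. Apply Lemma 2.5 to $\psi$ and $\mathbf S_g$, and to $\psi\times\mathrm{id}_{\mathbb R}$ and $\operatorname{epi}g$. The Fréchet normals to $\mathbf S_f$ at $x$ are exactly the functionals $x^*=\nabla\psi(x)^*y^*$ with $y^*\in N(\mathbf S_g,\psi(x))$. Since $\nabla\psi(x)^*$ is injective,
$$(x^*,-\lambda)\in\hat N(\operatorname{epi}f,(x,f(x)))\iff(y^*,-\lambda)\in N(\operatorname{epi}g,(\psi(x),f(x))).$$
By (3.8), local validity of (3.7) with constant $\tau$ for either function gives it with constant $k\tau$ for the other. Letting $k\downarrow1$ proves both equalities. $\square$

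What remains is the convex case, which goes back to Zheng and Ng [14]. We obtain necessity from (3.4) and sufficiency from the usual approximate projection argument.

**Theorem 3.4.** *The inequality $(g\circ\psi)(x)\le0$ has a local error bound at $\bar x$ if and only if there are $\tau,\delta>0$ such that (3.6) holds for all $x\in\mathbf S_f\cap\mathbb B(\bar x,\delta)$. If $g$ is continuous at $\bar y$, the term $\hat\partial^\infty f(x)$ may be omitted.*

**Proof.** By Lemma 3.2, the equivalence follows once we show that $\tau(g,\bar y)=\tau^*(g,\bar y)$.

*The necessity part.* Suppose $g$ satisfies the error bound with constant $\tau$ on $\mathbb B(\bar y,\delta)$. Let $y\in\mathbf S_g\cap\mathbb B(\bar y,\delta)$ and $y^*\in N(\mathbf S_g,y)$. We verify (3.7) for $g$.

If $g(y)<0$, take $\lambda=0$ by Lemma 2.3(ii). If $g(y)=0$, apply (3.4) to $g$ at $y$, with the constant sequences $y$ and $y^*$. This gives the required $\lambda\in[0,\tau\|y^*\|]$, because $N=\hat N$ for the convex set $\operatorname{epi}g$. Hence $\tau^*(g,\bar y)\le\tau(g,\bar y)$.

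*The sufficiency part.* Suppose $g$ satisfies (3.7) on $\mathbf S_g\cap\mathbb B(\bar y,\delta)$. It is enough to estimate $\mathbf d(y,\mathbf S_g)$ for $y\in\mathbb B(\bar y,\delta/2)$ with $0<g(y)<+\infty$. Let $\eta\in(0,1)$.

Apply Lemma 2.1 to $\|y-\cdot\|$ on $\mathbf S_g$, starting from $\bar y$. It gives a point $z\in\mathbf S_g$ that minimizes $\|y-\cdot\|+\eta\|\cdot-z\|$ over $\mathbf S_g$ and satisfies $\|y-z\|\le\|y-\bar y\|$. Thus $z\in\mathbb B(\bar y,\delta)$. The sum rule of convex analysis yields $z^*\in N(\mathbf S_g,z)$ with
$$\|z^*\|\le1+\eta,\qquad\langle z^*,y-z\rangle\ge(1-\eta)\|y-z\|>0.$$
We have $g(z)=0$. Otherwise $z+t(y-z)\in\mathbf S_g$ for small $t>0$ by convexity, which contradicts $\langle z^*,y-z\rangle>0$. Take $\lambda$ from (3.7) and test the normal $(z^*,-\lambda)$ at $(y,g(y))$:
$$(1-\eta)\,\mathbf d(y,\mathbf S_g)\le\langle z^*,y-z\rangle\le\lambda g(y)\le(1+\eta)\tau g(y).$$
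Letting $\eta\downarrow0$ gives the error bound with constant $\tau$. Hence $\tau(g,\bar y)\le\tau^*(g,\bar y)$.

Finally, if $g$ is continuous at $\bar y$, then $f$ is Lipschitz near $\bar x$, so $\hat\partial^\infty f(x)=\{0\}$ there. $\square$

**Corollary 3.1.** *One has $\tau(f,\bar x)=\tau^*(f,\bar x)$.*

**Proof.** Combine Lemma 3.2 with the equality just proved for $g$. $\square$

**Theorem 3.5.** *The inequality $(g\circ\psi)(x)\le0$ has a local error bound at $\bar x$ exactly when $g(y)\le0$ has one at $\bar y$.*

**Proof.** This follows from the first equality of Lemma 3.2, since an equivalent renorming does not affect the existence of an error bound. $\square$

**Remark 3.2.** The last three results need neither Asplund spaces nor the assumption $\operatorname{bd}(\mathbf S_g)\subseteq g^{-1}(0)$ of [12].

In [12, Theorem 3.4], condition (3.6) appears without the singular term. That stronger condition is sufficient by Theorem 3.4. It is also necessary when $g$ is continuous at $\bar y$, in particular when $g$ is real-valued. In general it is not necessary. Take $\mathbb X=\mathbb Y=\mathbb R$, $\psi=\mathrm{id}$, $\bar x=0$ and
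$$g(y):=\begin{cases}-\sqrt{-y},&y\le0,\\+\infty,&y>0.\end{cases}$$
All hypotheses of [12, Theorem 3.4] are met, and (3.2) holds for every $\tau>0$. Yet $\hat N(\mathbf S_f,0)=[0,+\infty)$ while $\hat\partial f(0)=\emptyset$. The singular term therefore cannot be dropped from Theorem 3.4 or Corollary 3.1.

## 4 Conclusions

Under a local error bound, an approximate normal to the solution set becomes an approximate normal to the epigraph once a bounded scalar is appended to it. This follows from one explicit smoothing and one use of Ekeland's principle. It proves the limiting condition (1.1) of Wei, Théra and Yao in every Banach space, together with its finite-dimensional refinement. It also gives the necessity part of the corrected convex-composite characterization. The Asplund property is needed only for the fuzzy Fréchet condition, where it turns $\varepsilon$-normals into exact ones.
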